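# Minimax Source Detection in High-dimensional Ising Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Transfer learning for Ising models starts by deciding which auxiliary datasets are close enough to the target to be pooled. We ask whether this decision needs fewer observations than learning the models. Consider models with $p$ nodes, degree at most $d$ and couplings at most $\beta$. The task is to separate sources whose excess pseudolikelihood risk per node is at least $\nu$ from those for which it is a small fraction of $\nu$. We show that the optimal number of observations per dataset has order $1/\nu$ when $(d-1)\tanh\beta<1$, and order
$$\frac1\nu\Big(1+\frac{\log p}{\log(1/\nu)}\Big)$$
when $(d-1)\tanh\beta>1$. For fixed $\nu$, the cost of screening therefore jumps from a constant to the cost of learning, exactly at the tree uniqueness threshold. Both rates are attained in polynomial time. The second upper bound uses a thresholding rule with many vanishing moments, and the matching lower bound hides a linear number of edges behind a sublinear number of weak ones.

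## 1 Introduction

Sparse Ising models are a standard description of dependence among binary variables. A bounded-degree model on $p$ nodes can be learned by nodewise convex programs from order $\log p$ observations (Ravikumar et al., 2010; Vuffray et al., 2016), and graph recovery is impossible with fewer (Santhanam and Wainwright, 2012).

When the target sample is small, one may borrow from auxiliary sources. Kim and Park (2026) developed such a method for Ising models. They call a source informative if pooling it with the target causes little excess pseudolikelihood risk at the population level. They screen sources by fitting models and comparing held-out losses. Their consistency theorem is conditional: its sufficient conditions include stability of the fitted models, a calibrated threshold, and a risk gap per node much larger than $\sqrt{\log p/n_0}$, where $n_0$ is the target sample size.

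It is not clear that screening should require fitting anything. The decision is a single bit, and each observation carries evidence from all $p$ nodes. On the other hand, the differing edges are hidden among $\binom p2$ pairs, and at low temperature the statistics of these pairs are strongly dependent.

This article determines the cost of screening, up to constant factors, on both sides of the uniqueness threshold.

**Contributions.** Let $n$ be the smaller of the target and source sample sizes, and put
$$\ell(n):=1+\frac{\log p}{\log(3+n/\log p)}.$$

- **Distance Estimation at Any Temperature:** Theorem 1 estimates the per-node distance between two unknown models with squared error of order $\ell(n)/n$. The bound obtained by learning both models is $\log p/n$. The gain is unbounded as $p$ and $n/\log p$ grow, and the logarithm disappears once $n$ is a fixed power of $p$.
- **A Matching Lower Bound above the Threshold:** Theorem 3 shows that $\ell(n)/n$ is optimal for every $\beta$ with $(d-1)\tanh\beta>1$. This holds for ferromagnets, and even if the source parameter is known.
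- **The Minimax Detection Rate:** Below the threshold the rate is $1/n$. Theorem 4 states the resulting dichotomy for the excess risk of Kim and Park, with no curvature, stability or calibration assumption.

**Notation.** Fix $d\ge3$ and $\beta>0$, put $t:=\tanh\beta$, and let $p\ge4$. The class $\Theta$ consists of symmetric $p\times p$ matrices with zero diagonal, entries in $[-\beta,\beta]$, and at most $d$ nonzero entries per row. For a pair $e=\{i,j\}$, write $\theta_e=\theta_{ij}$ and $x_e=x_ix_j$. The vector $\theta_j$ is row $j$ without its diagonal entry.

We observe $n_0$ draws $X^a$ from the target $\theta\in\Theta$ and $n_1$ draws $Y^a$ from the source $w\in\Theta$, all independent. Put
$$n:=n_0\wedge n_1,\qquad N:=n_0+n_1,\qquad \delta:=\theta-w,\qquad D:=\frac1p\sum_e\delta_e^2\le2d\beta^2.$$
Positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $(d,\beta)$ unless stated otherwise. Densities and $L^q$ norms on a discrete cube refer to the uniform probability measure. The Fourier characters are $\chi_A(z)=\prod_{a\in A}z_a$, and $\hat F(A)$ is the coefficient of $\chi_A$ in $F$.

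**Organization.** Section 2 covers earlier work and defines the problem. Section 3 gives the procedures, Section 4 states the theorems, and Section 5 discusses their scope. Lemmas and proofs are in the Appendix.

## 2 Background

### 2.1 Related Work

Selective pooling was developed for linear regression by Li et al. (2022) and for generalized linear models by Tian and Feng (2023). Kim and Park (2026) adapt the latter's screening rule. They give sufficient conditions for detection, but no lower bound.

The closest work concerns testing. Daskalakis et al. (2019) study independence and identity testing of Ising models in symmetrized Kullback–Leibler divergence. Their random-matching lower bound is essentially our Theorem 3(i). Quadratic statistics like that of Section 3.2 appear in Li and Chen (2012) and, under a contraction condition, in Gheissari et al. (2018).

Gangrade et al. (2020) ask when testing for $s$ changed edges against a known model is cheaper than learning. They show that it is not for $s\le p^{1/2-c}$, and that it is for large deletions from forests and high-temperature ferromagnets. At fixed degree and coupling strength, their lower bounds are trivial when $s\asymp p$, which is the regime relevant to graph-level screening. Bezáková et al. (2020) give computational obstacles to identity testing, whereas ours are information-theoretic.

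Fan et al. (2015) estimate quadratic functionals of sparse correlation matrices by thresholding. Kotekal and Gao (2021) and Wang et al. (2024) study correlated noise in sparse sequence models. Polynomial methods are standard in functional estimation (Cai and Low, 2011). Here a polynomial serves to remove dependence between terms. We also borrow the telescoping argument of Weitz (2006), used for influences by Chen et al. (2020), and the idea of ordered gadgets with attachment ports from Sly (2010).

### 2.2 Ising Models

The zero-field model is $P_\theta(x)\propto\exp(\sum_e\theta_ex_e)$ on $\{-1,1\}^p$. Its nodewise population risk is
$$\mathcal L_{\theta,j}(u):=\mathbb E_\theta\log\{1+\exp(-2X_ju^\top X_{\setminus j})\},$$
which is minimized at $u=\theta_j$. The Gibbs measure with coupling $\beta$ on the infinite $d$-regular tree is unique exactly when $(d-1)t\le1$.

### 2.3 Source Detection

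Fix a source weight $\alpha\in[1/2,1]$. Let $u_j$ minimize $(1-\alpha)\mathcal L_{\theta,j}+\alpha\mathcal L_{w,j}$, and define
$$\mathcal E:=\frac1p\sum_{j=1}^p\{\mathcal L_{\theta,j}(u_j)-\mathcal L_{\theta,j}(\theta_j)\}.$$
With equal folds, the criterion of Kim and Park is $p\mathcal E$ with $\alpha=n_1/(n_1+n_0/2)$. This weight is in our range whenever $n_1\ge n_0/2$. Lemma 1 shows that $\mathcal E\asymp D$ at every temperature.

A rule *detects at level $\nu>0$ with tolerance $\kappa$* if, uniformly over $\theta,w\in\Theta$:

- it accepts with probability at least $3/4$ when $\mathcal E\le\kappa\nu$;
- it rejects with probability at least $3/4$ when $\mathcal E\ge\nu$.

## 3 Methodology

In this section and in Theorems 1 and 2, each dataset has $2n$ observations, split into halves. This convention affects only constants.

### 3.1 Distance Estimation at Any Temperature

**Pilot Estimation.** We use Theorem 1 of Vuffray et al. (2016). For $\theta\in\Theta$, a node $j$, and $n\ge C\log(p/\zeta)$, it states that their convex interaction screening estimator of $\theta_j$ has Euclidean error at most $C\sqrt{\log(p/\zeta)/n}$ with probability at least $1-\zeta$.

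Apply it to each row with $\zeta=1/(100p)$. For each pair, keep one of its two estimates, set it to zero if its size does not exceed the error bound, and clip it to $[-\beta,\beta]$. Do the same for the source. With probability at least $0.98$, the results $\hat\theta,\hat w$ are supported on the respective true graphs and satisfy
$$\max_e\big(|\hat\theta_e-\theta_e|+|\hat w_e-w_e|\big)\le C\eta,\qquad\eta:=\sqrt{\log p/n}.\tag{1}$$

**Pairwise Bias Correction.** For $u\in\Theta$ and $e=\{i,j\}$, define a two-site version of the interaction screening score,
$$\xi_e^u(x):=u_e+\frac{x_ix_j}{4P_u(x_i,x_j\mid x_{\setminus e})}.$$
It depends only on the spins in $e$ and their neighbors under $u$. Its size is at most $H/2$, where $H:=2(\beta+\exp(4d\beta))$.

**Thresholding with Vanishing Moments.** The corrected scores of different pairs are weakly correlated, but there are order $p^4$ such correlations. We suppress them by using a function with no low-order Fourier terms.

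For $1\le k\le n$ and $z\in\{-1,1\}^n$ with average $\bar z$, put $\tau:=20\sqrt{k/n}$ and
$$F(z):=\bar z^2\,\mathbf 1\{|\bar z|>\tau\}-Q(\bar z)\,\mathbf 1\{|\bar z|\le\tau\}.\tag{2}$$
Here $Q$ is the polynomial of degree at most $k$ that makes $F$ orthogonal to $1,\bar z,\dots,\bar z^k$ under the uniform measure. It solves a rational linear system of size $k+1$, which is nonsingular by Lemma 2.

> **Algorithm 1: Source Distance Estimation**
>
> 1. Compute $\hat\theta,\hat w$ from the first halves. Return $0$ if either lies outside $\Theta$.
> 2. For each pair $e$ and each observation $a$ in the second halves, independently draw a sign $Z_e^a$ with mean $\{\xi_e^{\hat\theta}(X^a)-\xi_e^{\hat w}(Y^a)\}/H$.
> 3. Set $k=\lceil6\log p/\log(1/\eta)\rceil$ and compute $F$ from (2).
> 4. Return $\hat D:=H^2p^{-1}\sum_eF(Z_e)$, where $Z_e=(Z_e^a)_a$.

### 3.2 Correlation Comparison below the Threshold

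Below the threshold no pilot is needed. Let $V'$ and $V''$ be the averages of the vectors $(X_e^a-Y_e^a)_e$ over the two halves, and put $T:=\langle V',V''\rangle/p$.

## 4 Theoretical Analysis

### 4.1 Error Bounds

**Theorem 1 (Distance estimation at any temperature).** *If $n\ge C\log p$, then for all $\theta,w\in\Theta$, with probability at least $0.9$,*
$$|\hat D-D|\le C\Big(\frac{\ell(n)}n+\sqrt{\frac{\ell(n)}nD}\Big).$$

In particular, $\max(\hat D,0)^{1/2}$ estimates $\sqrt D$ with squared error $O(\ell(n)/n)$.

**Theorem 2 (Correlation comparison).** *If $(d-1)t<1$, then for all $\theta,w\in\Theta$ and $n\ge1$,*
$$\mathbb ET\asymp D,\qquad\operatorname{Var}T\le C(D/n+1/n^2).$$

### 4.2 Lower Bounds

Call two conditions on $(\theta,w)$ *indistinguishable* if they support priors on $\Theta^2$ whose induced data laws are within total variation distance $1/4$. Any test between them then has error probabilities summing to at least $3/4$.

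**Theorem 3 (Indistinguishable sources).** *The following hold with priors supported on ferromagnets. In (ii) and (iii), assume $(d-1)t>1$ and $p\ge C$.*

*(i) The conditions $D=0$ and $D\ge c/n$ are indistinguishable.*

*(ii) The conditions $D=0$ and $D\ge c\min\{1,\ell(N)/n\}$ are indistinguishable.*

*(iii) The conditions $D\le p^{-1/3}/n$ and $D\ge c\min\{1,\ell(n)/n\}$ are indistinguishable, even if the parameter behind the larger dataset is revealed.*

**Interpretation.** Under the alternative, the target contains an additional random matching. Its trace in the data is an increased variance of the overlaps $\sum_j\prod_{a\in A}X_j^a$. Above the threshold, a few nodes weakly attached to ordered blocks produce unpredictable shifts in all overlaps with $|A|\le k$, where $k\asymp\ell(n)$ in part (iii). The remaining overlaps reveal the matching only when $nD$ reaches order $k$. Algorithm 1 likewise uses only Fourier terms above an order comparable to $\ell(n)$.

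**Remark 1 (Identical sources).** Suppose a rule need only accept sources that equal the target. By (ii), for small $\nu$ it still requires
$$\log(3+N/\log p)\ge\frac{c\log p}{n\nu}.$$
Thus a bounded target sample forces a source sample that is polynomial in $p$.

### 4.3 The Minimax Rate of Source Detection

**Theorem 4 (Phase transition).** *Define*
$$\nu_*(n):=\begin{cases}1/n,&(d-1)\tanh\beta<1,\\ \min\{1,\ell(n)/n\},&(d-1)\tanh\beta>1.\end{cases}$$
*There is $\kappa_0=\kappa_0(d,\beta)>0$ such that the following holds for each $\kappa\in(0,\kappa_0]$, with $c,C$ depending on $(d,\beta,\kappa)$. For all $p,n_0,n_1$, detection at level $\nu$ with tolerance $\kappa$ is possible in polynomial time if $\nu\ge C\nu_*(n)$, and impossible if $\nu\le c\nu_*(n)$.*

*Proof.* By Lemma 1 we may replace $\mathcal E$ by $D$, changing $\nu$ and $\kappa$ by constant factors.

For the upper bound, threshold $T$ or $\hat D$ at a suitable multiple of $\nu$. Then apply Theorem 2 with Chebyshev's inequality, or Theorem 1. If $n$ is too small for the relevant theorem to apply, then $\nu_*(n)\ge c$, and the alternative is empty for large $C$.

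For the lower bound, Theorem 3(i) covers all $\nu\le c/n$. This settles the first regime, and also the second when $p$ is bounded. If $\nu>c/n$ and $p$ is large, then $p^{-1/3}/n\le\kappa\nu$, so Theorem 3(iii) applies. ∎

With $x=n/\log p$, we have $\ell(n)/n=1/n+1/\{x\log(3+x)\}$. Solving for $n$ gives the sample sizes in the abstract for all $\nu$ below a constant.

**Corollary 1 (Recovery of the informative set).** *In either regime, suppose the target and each of $S$ sources have at least $gn$ observations, where $g=\lceil8\log(S/\zeta)\rceil$ and $0<\zeta<1$. Let $\nu\ge C\nu_*(n)$, and suppose every source has $\mathcal E\le\kappa_0\nu$ or $\mathcal E\ge\nu$. Then the sources of the first kind can be identified exactly with probability at least $1-\zeta$.*

*Proof.* For each source, take a majority vote over $g$ disjoint batches. By Hoeffding's inequality it errs with probability at most $\exp(-g/8)\le\zeta/S$. ∎

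## 5 Discussion

Below the uniqueness threshold, a source can be screened from a number of observations that does not grow with $p$. Above it, the worst-case saving over learning both models is a factor of order $\min\{\log p,\log(1/\nu)\}$.

The results have limits. Both graphs have bounded degree, whereas Kim and Park allow growing degrees and dense sources. Our procedures use $(d,\beta)$, and their constants have not been tuned for practical use. The critical case $(d-1)t=1$ remains open. So does the exact rate at tolerance zero when the sample sizes are so unequal that $\ell(N)\ll\ell(n)$.

# APPENDIX

## S.1 Lemmas for Section 4

**Lemma 1 (Pooled risk and distance).** *Uniformly over $\alpha\in[1/2,1]$ and $\theta,w\in\Theta$, we have $\mathcal E\asymp D$.*

**Lemma 2 (The thresholding function).** *The function $F$ in (2) is well defined and satisfies:*

*(a) $\hat F(A)=0$ for $|A|\le k$;*

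*(b) $\|F\|_{L^4}\le\tau^2\exp(-k)$;*

*(c) $|F(z)-\bar z^2|\le2\tau^2$ for all $z$.*

**Lemma 3 (Decorrelation).** *Let $(Z_a,Z_a')$, $a\le n$, be i.i.d. pairs of signs with $|\mathbb EZ_a|,|\mathbb EZ_a'|\le\mu$ and $|\mathbb EZ_aZ_a'|\le r$, where $0<r\le1/2$. If $\hat F(A)=0$ for $|A|\le k$, then*
$$|\mathbb EF(Z)F(Z')|\le(2r)^k\exp(n\mu^2/r)\|F\|_{L^2}^2.$$

Lemmas 2 and 3 show that a bias of order $k/n$ buys the $k$th power of each correlation. The temperature restrictions enter only through the next two lemmas.

**Lemma 4 (Covariance below the threshold).** *If $(d-1)t<1$ and $\theta\in\Theta$, the covariance matrix $\Gamma_\theta$ of $(X_e)_e$, indexed by all pairs, has operator norm at most $C$.*

**Lemma 5 (Ordered blocks above the threshold).** *If $(d-1)t>1$, there is $\gamma\in(0,1)$ with the following property. For every large $M$, some graph with at most $M$ vertices and maximum degree at most $d$ has $L\ge\gamma M$ vertices of degree one, called ports, such that the model with all couplings $\beta$ satisfies*
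$$L^{-2}\sum_{i,j\text{ ports}}\mathbb EX_iX_j\ge\gamma.$$

Let $\mathsf S$ average a function over all permutations of its arguments.

**Lemma 6 (Symmetrization).** *Let $f\ge1/2$ be a density on $\mathcal X=\{-1,1\}^m$. Let $\rho$ be a symmetric function on $\mathcal X^2$ that integrates to zero in each argument. Then for $q\ge1$,*
$$\|\mathsf S(\rho\otimes f^{\otimes q})\|_{L^1}\le3\|\rho\|_{L^2}/q.$$

## S.2 Proofs

### S.2.1 Proof of Lemma 1

Fix $j$, write $u=u_j$, and put
$$E_0=\mathcal L_{\theta,j}(u)-\mathcal L_{\theta,j}(\theta_j),\qquad E_1=\mathcal L_{w,j}(u)-\mathcal L_{w,j}(w_j).$$
With $z=u^\top X_{\setminus j}$ and $z_0=\theta_j^\top X_{\setminus j}$, we have $E_0=\mathbb E_\theta B(z,z_0)$, where
$$B(z,z_0)=\log\cosh z-\log\cosh z_0-(z-z_0)\tanh z_0.$$
Since $|z_0|\le d\beta$, Taylor's theorem and convexity give
$$c\{1\wedge(z-z_0)^2\}\le B(z,z_0)\le(z-z_0)^2/2.$$
Pinsker's inequality gives $B\ge(\tanh z-\tanh z_0)^2/2$, and hence $\|\nabla\mathcal L_{\theta,j}(u)\|_\infty\le\sqrt{2E_0}$.

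Comparing the pooled objective at $u$ and at $w_j$ shows that $\mathcal L_{\theta,j}(u)\le\mathcal L_{\theta,j}(w_j)$; if $\alpha=1$, then $u=w_j$. Therefore $E_0\le\|\delta_j\|_1^2/2\le d\|\delta_j\|_2^2$.

For the converse, fix $i\ne j$ and condition on $X_{\setminus i}$. One of the two values of $X_i$ makes $|z-z_0|\ge|u_i-\theta_{ji}|$, and each value has probability at least $c$. Thus $E_0\ge c(1\wedge\|u-\theta_j\|_\infty^2)$, and likewise $E_1\ge c(1\wedge\|u-w_j\|_\infty^2)$. As $\delta_j$ is bounded and $2d$-sparse, it follows that $\|\delta_j\|_2^2\le C(E_0+E_1)$.

Convexity and the first-order condition at $u$ give
$$\alpha E_1\le\alpha\langle\nabla\mathcal L_{w,j}(u),u-w_j\rangle=(1-\alpha)\langle\nabla\mathcal L_{\theta,j}(u),w_j-u\rangle\le(1-\alpha)\langle\nabla\mathcal L_{\theta,j}(u),w_j-\theta_j\rangle.$$
Hence $E_1\le C\sqrt{E_0}\|\delta_j\|_2$, which yields $\|\delta_j\|_2^2\le CE_0$. Sum over $j$. ∎

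### S.2.2 Proof of Lemma 2

We use Bonami's inequality: $\|g\|_{L^q}\le(q-1)^{k/2}\|g\|_{L^2}$ for $q\ge2$ and $g$ of degree at most $k$ (O'Donnell, 2014, Chapter 9).

Let $\mathcal T=\{|\bar z|>\tau\}$ and $G=\bar z^2\mathbf 1_{\mathcal T}$. Hoeffding's inequality gives $\mathbb P(\mathcal T)\le2\exp(-200k)$, so
$$\|G\|_{L^4}\le\|\bar z\|_{L^{16}}^2\,\mathbb P(\mathcal T)^{1/8}\le\frac{30}n\exp(-25k)\le\tau^2\exp(-25k).$$
Let $\mathcal P$ be the space of polynomials in $\bar z$ of degree at most $k$. It is also the space of symmetric functions of Fourier degree at most $k$. For $g\in\mathcal P$,
$$\mathbb Eg^2\mathbf 1_{\mathcal T}\le3^k\,\mathbb P(\mathcal T)^{1/2}\|g\|_{L^2}^2\le\tfrac12\|g\|_{L^2}^2.$$
The form $\mathbb E[gg'\mathbf 1_{\mathcal T^c}]$ is therefore positive definite on $\mathcal P$. So a unique $Q\in\mathcal P$ satisfies $\mathbb E[Qg\mathbf 1_{\mathcal T^c}]=\mathbb E[Gg]$ for all $g\in\mathcal P$. The resulting $F$ is symmetric and orthogonal to $\mathcal P$, which proves (a).

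Taking $g=Q$ gives $\|Q\|_{L^2}\le2\|G\|_{L^2}$. Hence $\|F\|_{L^4}\le(1+2\cdot3^{k/2})\|G\|_{L^4}$, which proves (b).

The functions $h_j=\binom nj^{-1/2}\sum_{|A|=j}\chi_A$, $0\le j\le k$, are an orthonormal basis of $\mathcal P$. The sum defining $h_j$ is the coefficient of $s^j$ in $\prod_a(1+sz_a)$. For complex $s$,
$$\prod_a|1+sz_a|\le\exp(n|s||\bar z|+n|s|^2/2).$$
For $j\ge1$, apply Cauchy's estimate on $|s|=\sqrt{j/n}$ and use $\binom nj\ge(n/j)^j$. This gives $|h_j|\le\exp(20.5k)$ on $\mathcal T^c$, which also holds for $h_0=1$. On that set, therefore,
$$|Q|\le2\sqrt{k+1}\,\tau^2\exp(-4.5k)\le\tau^2.$$
Since $F=\bar z^2$ on $\mathcal T$, (c) follows. ∎

### S.2.3 Proof of Lemma 3

Fourier expansion bounds the left side by
$$\sum_{A,A'}|\hat F(A)||\hat F(A')|\,r^{|A\cap A'|}\mu^{|A\triangle A'|}=g^\top M^{\otimes n}g,$$
where
$$g_A=(2r)^{|A|/2}|\hat F(A)|,\qquad M=\begin{pmatrix}1&s\\s&1/2\end{pmatrix},\qquad s=\frac\mu{\sqrt{2r}}.$$
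The inequality $2s|xy|\le2s^2x^2+y^2/2$ gives $\|M\|_{\mathrm{op}}\le1+\mu^2/r$. Also $\|g\|_2^2\le(2r)^k\|F\|_{L^2}^2$. ∎

### S.2.4 Proof of Lemma 4

**Step 1: Influence on means and covariances.** Allow any number of vertices and arbitrary external fields. For a vertex $i$, let $I_i$ be half the difference of the conditional mean vectors of $X$ given $X_i=1$ and $X_i=-1$. Let $J_i$ be half the difference of the conditional covariance matrices. We claim that the entrywise $\ell_1$ norms of $I_i$ and $J_i$ are bounded.

If only the field at $i$ varies, the two conditional laws stay fixed. With $z=\mathbb EX_i$,
$$\mathbb EX=\text{const}+zI_i,\qquad\operatorname{Cov}X=\text{const}+zJ_i+(1-z^2)I_iI_i^\top.\tag{3}$$
Here $z$ is the hyperbolic tangent of the field plus a constant. So changing the field by at most $2\beta$ changes $z$ by at most $2t$.

The laws given $X_i=\pm1$ are models on the graph without $i$. They differ only in the fields at the neighbors of $i$, which now have degree at most $d-1$. Suppose $A$ and $B$ bound $\|I_j\|_1$ and $\|J_j\|_1$ at all vertices $j$ of degree at most $d-1$ in smaller models. Changing the neighboring fields one at a time and using (3) gives
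$$\|I_i\|_1\le1+\deg(i)\,tA,\qquad\|J_i\|_1\le\deg(i)(tB+A^2/2).$$
Induction on the number of vertices closes with $A=\{1-(d-1)t\}^{-1}$ and $B=dA^3/2$. The same display then covers vertices of degree $d$.

**Step 2: Row sums.** Return to zero field and fix $e=\{i,j\}$. By spin-flip symmetry, conditioning on $X_i=1$ does not change the law of $XX^\top$. The absolute sum of row $e$ of $\Gamma_\theta$ is therefore at most
$$\big\|\mathbb E[XX^\top\mid X_i=1,X_j=1]-\mathbb E[XX^\top\mid X_i=1,X_j=-1]\big\|_1.$$
Write each second moment as a covariance plus the outer product of a mean vector. The covariances differ by $O(1)$ in this norm, by Step 1 applied to the model conditioned on $X_i=1$. Since $\mathbb EX=0$, two applications of Step 1 show that both mean vectors have $\ell_1$ norm $O(1)$. Thus the symmetric matrix $\Gamma_\theta$ has bounded absolute row sums. ∎

### S.2.5 Proof of Lemma 5

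Ordering on random regular graphs is well known (see Dembo and Montanari, 2010). We need a version that survives the insertion of linearly many ports.

**Step 1: An ordered regular graph.** Let $v$ be the largest even integer with $(d+1)v\le M$. For a $d$-regular graph on $v$ vertices, put $\omega(x)=2^{-v}\prod_e(1+tx_e)$, the product being over its edges.

Ruozzi (2012) proved that the partition function of a binary ferromagnet is at least its Bethe approximation. In particular, for any symmetric law $\varpi$ of two signs $(x,y)$ with marginal $\varpi_1$,
$$\frac1v\log\sum_x\exp\Big(\beta\sum_ex_e\Big)\ge\frac d2\{\beta\,\mathbb E_\varpi xy+\mathrm{Ent}(\varpi)\}-(d-1)\mathrm{Ent}(\varpi_1),$$
where $\mathrm{Ent}$ is Shannon entropy. For $\varpi(x,y)=\{1+s(x+y)+txy\}/4$, the right side is
$$\log2+\frac d2\log\cosh\beta+\frac{(d-1)t-1}{2(1+t)}s^2+O(s^4).$$
Taking $s$ small gives $\sum_x\omega(x)\ge\exp(3c_1v)$ for some $c_1>0$.

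Now draw the graph from the configuration model and fix $x$ with average $\bar x$. List the $dv$ half-edge spins in random order and pair them consecutively. The list is an i.i.d. sequence of mean $\bar x$, conditioned on its sum taking its most likely value. That event has probability at least $1/(dv+1)$, so
$$\mathbb E\,\omega(x)\le2^{-v}(dv+1)(1+t\bar x^2)^{dv/2}.$$
The graph is simple with probability bounded away from zero (Bollobás, 1980). Choose $\gamma_1>0$ with $d\gamma_1^2/2\le c_1$, and sum over $|\bar x|\le\gamma_1$. For large $v$, some simple $d$-regular graph then satisfies
$$\mathbb P(|\bar X|\le\gamma_1)\le\exp(-c_1v).\tag{4}$$

**Step 2: Inserting ports.** Put each edge in a set $J$ independently with a small constant probability $c_2$. Subdivide each edge of $J$ once, and attach a new leaf to its midpoint. These leaves are the ports. The new graph has at most $(d+1)v$ vertices and maximum degree $d$.

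On the original vertices, this operation replaces $t$ by $t^2$ on $J$. Write $\Sigma^J$ for the resulting correlations, which are nonnegative. Each replacement changes probabilities by a bounded factor, and $|J|\le c_2dv$ with probability at least $1/2$. For small $c_2$, the event in (4) has probability at most $1/2$ for every such $J$. Thus $\mathbb E\sum_{i,j}\Sigma_{ij}^J\ge\gamma_1^2v^2/4$, the sum being over original vertices.

Expanding the product over edges writes $\Sigma^J_{ij}$ as a ratio of multi-affine polynomials in the edge weights, with nonnegative coefficients. Adding one edge to $J$ multiplies the numerator by at least $t$ and does not increase the denominator. Fix an edge $e_i$ at each original vertex $i$. Then
$$\mathbb E\big[\Sigma_{ij}^J\mathbf 1\{e_i,e_j\in J\}\big]\ge c_2^2t^2\,\mathbb E\Sigma_{ij}^J.$$
So some $J$ has $\sum_{i,j:\,e_i,e_j\in J}\Sigma_{ij}^J\ge cv^2$.

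Griffiths' inequalities give $\Sigma_{ij}\ge t$ for adjacent vertices and $\Sigma_{ij}\ge\Sigma_{il}\Sigma_{lj}$ in general. The ports on $e_i$ and $e_j$ therefore have correlation at least $t^4\Sigma^J_{ij}$. Each port arises from at most two original vertices, so the port correlations sum to at least $cv^2$. This forces $L\ge cv$, and since $L\le dv/2$, their average is at least a positive constant. ∎

### S.2.6 Proof of Lemma 6

The ratio $\mathsf S(\rho\otimes f^{\otimes q})/f^{\otimes(q+2)}$ is the average of $\rho(x_i,x_j)/\{f(x_i)f(x_j)\}$ over the $\binom{q+2}2$ pairs. Under $f^{\otimes(q+2)}$ these terms are orthogonal, because $\rho$ has zero marginals. Each has second moment at most $4\|\rho\|_{L^2}^2$. The Cauchy–Schwarz inequality gives the bound $2\|\rho\|_{L^2}\binom{q+2}2^{-1/2}$. ∎

### S.2.7 Proof of Theorem 1

Condition on pilots that are supported on the true graphs and satisfy (1). The vectors $(Z_e^a)_e$ are then i.i.d. in $a$. Since $n\ge C\log p$, we may assume that $\eta$ is below any fixed constant. Then $k\le n$ and $k\asymp\ell(n)$.

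**Step 1: Moments of the scores.** Let $e=\{i,j\}$. For fixed $x_{\setminus e}$, the function
$$g=\log\frac{P_\theta(x_i,x_j\mid x_{\setminus e})}{P_{\hat\theta}(x_i,x_j\mid x_{\setminus e})}$$
equals $(\theta_e-\hat\theta_e)x_ix_j$ plus an affine function of $(x_i,x_j)$, and $g=O(\eta)$. Therefore
$$\mathbb E_\theta[\xi_e^{\hat\theta}\mid x_{\setminus e}]=\hat\theta_e+\frac14\sum_{x_i,x_j}x_ix_j\exp(g)=\theta_e+O(\eta^2).\tag{5}$$
Averaging over only one endpoint gives
$$\mathbb E_\theta[\xi_e^{\hat\theta}\mid x_{\setminus i}]=\hat\theta_e+\frac{x_j}{4P_{\hat\theta}(x_j\mid x_{\setminus e})}\sum_{x_i}x_i\frac{P_\theta(x_i\mid x_{\setminus i})}{P_{\hat\theta}(x_i\mid x_{\setminus i})}=\theta_e+O(\eta).\tag{6}$$
The same identities hold for the source. By (5), $|\mathbb EZ_e^a-\delta_e/H|\le\mu:=C\eta^2$. For small $\eta$,
$$n\mu^2=C^2\eta^2\log p\le k.\tag{7}$$

**Step 2: Edges.** The union of the two graphs has at most $dp$ edges. For each of them, $\mathbb E(\bar Z_e-\delta_e/H)^2\le1/n+\mu^2\le\tau^2$. Lemma 2(c) gives
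$$\mathbb E|H^2F(Z_e)-\delta_e^2|\le C(\tau^2+\tau|\delta_e|).$$
By Cauchy–Schwarz, these errors sum to at most $Cp(\tau^2+\tau\sqrt D)$.

**Step 3: Non-edges.** Let $\mathcal N$ be the set of remaining pairs. For $e\in\mathcal N$, the density of $Z_e$ has squared $L^2$ norm at most $(1+\mu^2)^n$. Lemma 2(b) and (7) give
$$\mathbb EF(Z_e)^2\le\|F\|_{L^4}^2(1+\mu^2)^{n/2}\le\tau^4.\tag{8}$$
Call $(e,e')\in\mathcal N^2$ close if each endpoint of $e$ lies in $e'$ or is adjacent to $e'$ in the union graph. There are $O(p^2)$ close pairs. By (8), each has $|\mathbb EF(Z_e)F(Z_{e'})|\le\tau^4$.

Otherwise, the scores at $e'$ do not depend on the spin at some $i\in e$. Conditioning on $X^a_{\setminus i},Y^a_{\setminus i}$ and using (6) gives
$$|\mathbb EZ_e^aZ_{e'}^a|\le C\eta\le r:=\sqrt\eta/2.$$
The choice of $k$ gives $(2r)^k\le p^{-3}$. Also $n\mu^2/r=O(\eta^{3/2}\log p)\le\log p$. Lemma 3 now gives $|\mathbb EF(Z_e)F(Z_{e'})|\le p^{-2}\tau^4$. There are at most $p^4$ such terms, so
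$$\mathbb E\Big(\sum_{e\in\mathcal N}F(Z_e)\Big)^2\le Cp^2\tau^4.$$

Together with Step 2, this shows $\mathbb E|\hat D-D|\le C(\tau^2+\tau\sqrt D)$. Markov's inequality and the probability of the pilot event finish the argument. ∎

### S.2.8 Proof of Theorem 2

Regard parameters as vectors indexed by pairs. Let $M(\theta)=\mathbb E_\theta(X_e)_e$, whose Jacobian is $\Gamma_\theta$, and put $\Delta=M(\theta)-M(w)$. We first show that $\|\Delta\|_2\asymp\|\delta\|_2$.

Let $\theta'$ be the restriction of $\theta$ to the support of $w$. The segments $[w,\theta']$ and $[\theta',\theta]$ lie in $\Theta$, and each has length at most $\|\delta\|_2$. Lemma 4 gives $\|\Delta\|_2\le C\|\delta\|_2$.

For the reverse bound, write
$$\langle\delta,\Delta\rangle=\int_0^1\operatorname{Var}_{w+s\delta}\Big(\sum_e\delta_eX_e\Big)\,ds.$$
Greedy coloring splits the union graph into at most $8d^2$ induced matchings. One of them carries at least $\|\delta\|_2^2/(8d^2)$ of the squared norm. Condition on all spins outside it. Its edges become independent, each with all four spin probabilities at least $c$. An edge $e$ contributes $\delta_eX_e$ plus an affine function of its two spins, and this has variance at least $c\delta_e^2$. Hence $\langle\delta,\Delta\rangle\ge c\|\delta\|_2^2$.

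It follows that $\mathbb ET=\|\Delta\|_2^2/p\asymp D$. With $\Gamma=\Gamma_\theta+\Gamma_w$, independence of the halves and Lemma 4 give
$$p^2\operatorname{Var}T=\frac{2\Delta^\top\Gamma\Delta}n+\frac{\operatorname{tr}\Gamma^2}{n^2}\le C\Big(\frac{pD}n+\frac{p^2}{n^2}\Big).\qquad∎$$

### S.2.9 Proof of Theorem 3

Since $D$ is symmetric in the two models, assume $n=n_0$. In (i) and (iii) the source will be one fixed model, so we discard its data and put $m=n$. In (ii), put $m=N$. The *column* of a node is its vector of $m$ observed spins, an element of $\mathcal X=\{-1,1\}^m$, with the target observations first. Let $q=\lfloor p/4\rfloor$ and designate $3q$ nodes as *free*. Below, $c_0\le t^2$ is a sufficiently small positive constant.

**Step 1: Adding a matching one edge at a time.** Join two otherwise isolated nodes, in the target only, with coupling $\operatorname{artanh}\epsilon$. Their columns have joint density $1+R$, where
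$$R=\sum_{\emptyset\ne A\subseteq[n]}\epsilon^{|A|}\chi_A\otimes\chi_A.$$
Put the free nodes in uniformly random order, and suppose the first $q$ have i.i.d. columns with a possibly random density $f$. Among the other $2q$, join $i$ disjoint pairs as above and leave the rest isolated. The free columns then have density
$$G_i=\mathbb E_f\,\mathsf S\big(f^{\otimes q}\otimes(1+R)^{\otimes i}\otimes1^{\otimes2(q-i)}\big).$$
The null will use $i=0$ and the alternative $i=q$. Under the alternative, $D\ge q\epsilon^2/p\ge\epsilon^2/8$.

The difference $G_{i+1}-G_i$ is obtained from $\mathbb E_f\mathsf S(R\otimes f^{\otimes q})$ by tensoring with a density and symmetrizing. Neither operation increases the $L^1$ norm, so
$$\|G_q-G_0\|_{L^1}\le q\,\|\mathbb E_f\mathsf S(R\otimes f^{\otimes q})\|_{L^1}.\tag{9}$$
For (i), use no other edges, so that $f=1$, and take $\epsilon^2=c_0/n$. Lemma 6 bounds (9) by $3\{(1+\epsilon^2)^n-1\}^{1/2}\le1/2$. This proves (i).

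**Step 2: Parameters for (ii) and (iii).** Put $\Lambda=\log(3+m/\log p)\ge1$ and
$$k=\Big\lfloor\frac{c_0\log p}\Lambda\Big\rfloor,\qquad\lambda^2=c_0\exp(-\Lambda),\qquad\epsilon^2=c_0\min\{1,k/n\}.$$
If $k=0$, then $\ell(m)\le1+1/c_0$ and (i) suffices. So assume $k\ge1$, in which case $k\asymp\ell(m)$.

Let $\mathcal A$ be the family of nonempty subsets of $[n]$ of size at most $k$, and take $\gamma$ from Lemma 5. We have $m/k\le2\exp(2\Lambda)/c_0$ and $|\mathcal A|\le\{3\max(1,m/k)\}^k$. It follows that
$$\log|\mathcal A|\le c_0\Big(2+\log\frac6{c_0}\Big)\log p,\qquad k\log\frac1{\lambda\gamma}\le c_0\Big(\frac12+\log\frac1{\gamma\sqrt{c_0}}\Big)\log p.$$
Also $m\lambda^2\le c_0\log p$. For small $c_0$, therefore,
$$\max\{|\mathcal A|,\ (\lambda\gamma)^{-k},\ (1+\lambda^2)^m\}\le p^{1/200}.\tag{10}$$

**Step 3: The priors.** On the non-free nodes of both models, place $K=\lfloor p^{1/20}\rfloor$ disjoint copies of the graph in Lemma 5, with $M=\lfloor p/(4K)\rfloor$. Each of these blocks has $L\ge cp/K$ ports. Unused nodes are isolated.

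Put $\sigma=p^{-2/5}/K$. Draw $\pi_1/\sigma,\dots,\pi_K/\sigma$ independently from a fixed smooth density with compact support in $(0,1)$. Each of the first $q$ free nodes independently chooses block $b$ with probability $\pi_b$, and stays isolated if it chooses none. If it chooses $b$, it is joined to a uniformly random port of $b$ with coupling $\operatorname{artanh}\lambda$. In (ii), these attachments are shared by both models. In (iii), they belong to the target only.

A given node selects a given port with probability at most $\sigma/L=O(p^{-7/5})$. The probability that some port receives three nodes is thus $O(p\cdot p^{-6/5})$. The number of attachments is conditionally binomial with mean at most $p^{3/5}/4$. So, with probability $1-o(1)$, both models lie in $\Theta$ and there are at most $p^{3/5}$ attachments.

On this event the null has $D=0$ in (ii). In (iii), for large $p$, it has
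$$D\le Cp^{-2/5}\lambda^2\le Cp^{-2/5}\frac{\log p}n\le\frac{p^{-1/3}}n.$$
Conditioning the priors on this event changes the data laws by $o(1)$ in total variation. It therefore suffices to compare the unconditioned priors.

At zero field, summing out a leaf does not affect the other spins. The block columns $y$ thus have the same law under both priors, and they are independent of the random parameters. Condition on $y$, and define
$$\bar y_{b,A}=\frac1L\sum_{i\text{ port of }b}\chi_A(y_i),\qquad\phi_b=\sum_{\emptyset\ne A\subseteq[m]}\lambda^{|A|}\bar y_{b,A}\chi_A.$$
A node attached to a random port of block $b$ has column density $1+\phi_b$. We are now in the setting of Step 1, with
$$f=f_\pi=1+\sum_b\pi_b\phi_b\ge1-p^{-2/5}\ge1/2.$$

**Step 4: The blocks approximate every low-order character.** The observations are independent and all spins have mean zero. Hence $\mathbb E\,\bar y_{b,A}\bar y_{b,A'}=0$ for $A\ne A'$. Nonnegativity of the correlations and Jensen's inequality give
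$$\gamma_A:=\mathbb E\,\bar y_{b,A}^2=L^{-2}\sum_{i,j\text{ ports of }b}(\mathbb EX_iX_j)^{|A|}\ge\gamma^{|A|}.$$
For $A\in\mathcal A$, put
$$\psi_A=\frac1K\sum_{b=1}^K\frac{\bar y_{b,A}}{\lambda^{|A|}\gamma_A}\,\phi_b.$$
This is an average of $K$ i.i.d. random functions with mean $\chi_A$. Since $|\bar y_{b,A}|\le1$ and $\|\phi_b\|_{L^2}^2\le(1+\lambda^2)^m$, (10) gives
$$\mathbb E_y\|\psi_A-\chi_A\|_{L^2}^2\le p^{3/200}/K=O(p^{-7/200}).\tag{11}$$
Write $R=\tilde R+\rho$, where
$$\tilde R=\sum_{A\in\mathcal A}\epsilon^{|A|}\psi_A\otimes\psi_A=\sum_{b,b'}B_{bb'}\,\phi_b\otimes\phi_{b'}.$$
The coefficients $B_{bb'}$ do not depend on $\pi$, and (10) gives $\sum_{b,b'}|B_{bb'}|\le p^{3/200}$.

The remainder $\rho$ is symmetric and has zero marginals. Since $n\epsilon^2\le c_0k$, the terms of $R$ with $|A|>k$ have total squared norm
$$\sum_{j>k}\binom nj\epsilon^{2j}\le\sum_{j\ge1}(3c_0)^j\le6c_0.$$
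For the other terms, use
$$\|\psi_A\otimes\psi_A-\chi_A\otimes\chi_A\|_{L^2}\le2\|\psi_A-\chi_A\|_{L^2}+\|\psi_A-\chi_A\|_{L^2}^2.$$
With (10) and (11), this yields
$$\mathbb E_y\|\rho\|_{L^2}\le\sqrt{6c_0}+O(p^{1/200-7/400}).\tag{12}$$

**Step 5: Integration by parts.** Since $f_\pi$ is affine in $\pi$,
$$\partial_{\pi_b}\partial_{\pi_{b'}}f_\pi^{\otimes(q+2)}=(q+2)(q+1)\,\mathsf S(\phi_b\otimes\phi_{b'}\otimes f_\pi^{\otimes q}).$$
Integrate against the density of $\pi$ and move both derivatives onto that density. There are no boundary terms, and each of its second derivatives has Lebesgue $L^1$ norm $O(\sigma^{-2})$. As $f_\pi^{\otimes(q+2)}$ is a probability density,
$$q\,\|\mathbb E_\pi\mathsf S(\tilde R\otimes f_\pi^{\otimes q})\|_{L^1}\le\frac{Cp^{3/200}}{q\sigma^2}=O(p^{3/200-1/10}).\tag{13}$$
Apply Lemma 6 to $\rho$ for each $\pi$, and combine (9), (12) and (13). The result is
$$\mathbb E_y\|G_q-G_0\|_{L^1}\le3\sqrt{6c_0}+o(1),$$
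uniformly in the sample sizes. The left side is twice the total variation distance between the two data laws. For small $c_0$ and large $p$, this distance remains below $1/4$ after the conditioning in Step 3.

Finally, the alternative has $D\ge\epsilon^2/8\ge c\min\{1,\ell(m)/n\}$. Taking $m=N$ proves (ii), and taking $m=n$ proves (iii). ∎
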